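# Nearest Neighbor Pattern Classification at Finite Sample Sizes

Claude

*Autonomous unpublished manuscript*

*Abstract*—**The Cover–Hart theorem places the limiting error of the nearest neighbor rule between the Bayes error $R^*$ and $\varphi(R^*)=R^*(2-MR^*/(M-1))$. We prove a finite sample form of this theorem for independent samples from an arbitrary $M$-category distribution on a finite-dimensional normed space. Let $R(n)$ be the $n$-sample error, and let $R_n^*$ be the Bayes error when the observation is rounded, on a random grid, to about a fixed fraction of its nearest neighbor distance. Given sample sizes $n_0<n_1<\cdots$, let $p_j$ be the probability that no sample added at step $j$ comes within half of the previous nearest neighbor distance. Then**

$$R_{n_j}^*-p_j-\epsilon\le R(n_j)\le\varphi(R_{n_j}^*)+p_j+\epsilon,$$

**with at most $C\epsilon^{-3/2}$ exceptions on the right and $C_M\epsilon^{-1}\log^3(2/\epsilon)$ on the left. The constants depend only on the space, the rounding fraction and, for $C_M$, the number of categories. The first count is best possible up to a constant factor, and the second up to its logarithmic factor.**

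## I. Introduction

Two kinds of guarantee are available for the nearest neighbor (NN) rule. A large sample guarantee asks little of the distribution, but says nothing about any given sample size. A finite sample guarantee ordinarily pays for its precision with an assumption of smoothness. Some payment seems unavoidable, since the categories may be interleaved more finely than the samples are spaced.

However, such interleaving defeats any observer who cannot see detail finer than that spacing. It is therefore reasonable to compare the NN rule with a statistician who knows the distribution but measures the observation with limited accuracy. We shall find that the classical bounds survive this comparison, provided the sample grows enough to shorten the NN distance. They can fail appreciably only a bounded number of times, and the bound does not depend on the distribution.

Cover and Hart [1] proved, under a continuity hypothesis, that the limiting NN error $R$ satisfies

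$$R^*\le R\le\varphi(R^*),\qquad \varphi(t)=t\Big(2-\frac{M}{M-1}t\Big).\tag{1}$$

Stone [2] and Devroye [3] removed the hypothesis in Euclidean space. Cérou and Guyader [4] showed that rules of NN type can fail in infinite dimension. Pestov [5] proved that the two-category bound $\limsup R(n)\le2R^*$ holds for all distributions on a complete separable metric space exactly when the space is sigma-finite dimensional in the sense of Nagata. Conditions for NN regression that involve the distribution, rather than the space, appear in [6].

For finite samples, rates and expansions under smoothness assumptions were obtained by Cover [7], Psaltis, Snapp and Venkatesh [8], Kulkarni and Posner [9], and Drakopoulos [10]. Chaudhuri and Dasgupta [11] bound the $k$-NN error through the mass of an effective decision boundary, but this does not yield the constants of (1) when $k=1$. Without assumptions, any rule can be arbitrarily bad relative to $R^*$ at a prescribed sample size [12].

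In Section VI we shall prove a finite sample form of (1) for every distribution on $\mathbb R^d$ and every norm. The bounds of Stone and Devroye are its limiting case. Section VII shows that its exponents, $3/2$ for the upper bound and $1$ for the lower, cannot be improved. No claim is made for general metric spaces.

Several tools are borrowed. The comparison of averages with a dyadic martingale follows Jones, Kaufman, Rosenblatt and Wierdl [13], and the counting of martingale jumps goes back to Lépingle [14]. Random grids are used as in [15] and [16]. Lemma 3 uses Stone's cones [2], and is in the spirit of Hochman's theorem [17] that a measure cannot concentrate near spheres at many scales. The exponent $3/2$ comes from a further observation. The upper bound can fail only when the posterior probabilities are close to the extremal ones for (1), and a martingale cannot fluctuate much while staying close to these.

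## II. The Nearest Neighbor Rule

Let $(x,\theta),(x_1,\theta_1),\cdots$ be independent and identically distributed in $\mathbb R^d\times\{1,\cdots,M\}$, $M\ge2$. Distances are measured in a norm $\|\cdot\|$, scaled so that the unit cube has diameter one. The closed ball of radius $r$ about $x$ is $S_x(r)$. Let $\mu$ be the distribution of $x$, and let $\eta(x)$ be the vector of posterior probabilities. On $\mathbb R^M$ we use the Euclidean norm $|\cdot|$ and inner product.

Samples are ordered lexicographically by the keys $(\|x_i-x\|,u_i)$, where the $u_i$ are independent uniform variables that break ties. The NN rule adopts the category of the first point $x_n'$ among $x_1,\cdots,x_n$. Its probability of error is

$$R(n)=1-E\langle\eta(x),\eta(x_n')\rangle.\tag{2}$$

Write $\rho(n)=\|x_n'-x\|$. Given integers $1\le n_0<n_1<\cdots$, define for $j\ge1$

$$\Gamma_j=\{\|x_i-x\|\le\tfrac12\rho(n_{j-1})\text{ for some }n_{j-1}<i\le n_j\},\qquad p_j=1-P(\Gamma_j).\tag{3}$$

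The numbers $p_j$ do not involve the categories. With probability one, $x$ lies in the support of $\mu$, and is an atom if $\rho(n_{j-1})=0$. Hence $p_j\to0$ when $n_j\to\infty$ with $n_{j-1}$ fixed.

## III. Slow Convergence of Nearest Neighbor Rule

Two examples on the line show what a finite sample theorem must allow for. Both have two categories and $R^*=0$.

In the first, $x$ is uniform on $[0,1]$ and the category alternates on intervals of length $1/K$. For fixed $n$ we have $R(n)\to\frac12$ as $K\to\infty$, while the $p_j$ do not depend on $K$. Thus $R^*$ must give way to a risk that reflects the spacing of the samples.

In the second, $x=3^D$, where $D$ is uniform on $\{1,\cdots,2K\}$, and the category is the parity of $D$. The nearest neighbor is the largest sample not exceeding $x$, or the smallest sample if there is no such point. When the $n+1$ values of $\lceil D/2\rceil$ are distinct, they determine the nearest neighbor and leave the parities independent. So again $R(n)\to\frac12$ as $K\to\infty$. Here additional samples hardly shorten the NN distance. The term $p_j$ accounts for this.

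## IV. Bayes Procedure at the Resolution of the Sample

Let $\omega_k$, $k\in\mathbb Z$, be independent and uniform on $\{0,1\}^d$, and independent of the data. The *cubes of level* $m$ are

$$2^{-m}\big([0,1)^d+z\big)+\sum_{k>m}2^{-k}\omega_k,\qquad z\in\mathbb Z^d.\tag{4}$$

These partitions are nested. Let $Q_m(x)$ be the cube of level $m$ containing $x$, and let $f_m(x)$ be the $\mu$-average of $\eta$ over it. For each grid, $f_m$ is a martingale under $\mu$ that converges almost everywhere to $f_\infty=\eta$.

Fix $0<\kappa\le\frac12$, and put

$$\tau(n)=\min\big\{m:\ 2^{-m}\le\kappa\operatorname{dist}(Q_m(x),\{x_1,\cdots,x_n\})\big\}.\tag{5}$$

The *cell* of $x$ is $Q_{\tau(n)}(x)$. If $x$ is a sample point, then $\tau(n)=\infty$ and the cell is $\{x\}$. Given the sample and the grid, $\tau(n)$ is a stopping time, nondecreasing in $n$. The condition in (5) holds when $2^{-m}\le\kappa\rho(n)/2$, so

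$$\kappa\rho(n)/4\le2^{-\tau(n)}\le\kappa\rho(n).\tag{6}$$

A statistician who knows the distribution, the sample and the grid, but sees only the cell of $x$, has posterior vector $f_{\tau(n)}$. Define

$$R_n^*=1-E\max_i(f_{\tau(n)})_i,\qquad G_n=1-E|f_{\tau(n)}|^2.\tag{7}$$

Thus $R_n^*$ is this statistician's Bayes risk. The cells are refined as $n$ grows, and $\rho(n)\to0$ with probability one, so $R_n^*\downarrow R^*$.

In the second example of Section III, the cell contains no atom but $x$ whenever some sample is at most $x$. Hence $R_n^*\le1/(n+1)$, although $R(n)$ is near $\frac12$. The term $p_j$ therefore cannot be omitted, however sparse the prescribed sample sizes may be.

We next locate $G_n$ between $R_n^*$ and $\varphi(R_n^*)$. For nonempty $A\subset\{1,\cdots,M\}$, let $e_A$ be the probability vector uniform on $A$, and write $e_i=e_{\{i\}}$. For a probability vector $z$ and $0\le b\le1$, put

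$$v_i(b)=be_i+(1-b)e_{\{1,\cdots,M\}},$$

$$\Delta^+(z,b)=\min_i|z-v_i(b)|,\qquad\Delta^-(z)=\min_A|z-e_A|.$$

Both distances are at most $\sqrt2$ and are 1-Lipschitz in each argument.

*Lemma 1 (Slack in the Bounds)*

Let $b(n)=1-MR_n^*/(M-1)$. Then

$$\varphi(R_n^*)-G_n=E\,\Delta^+(f_{\tau(n)},b(n))^2,\qquad G_n-R_n^*\ge\frac{E\,\Delta^-(f_{\tau(n)})}{4M}.\tag{8}$$

*Proof:* Write $b=b(n)$. Every $v_i(b)$ has squared length $v^2=b^2+(1-b^2)/M=1-\varphi(R_n^*)$, and

$$\Delta^+(z,b)^2=|z|^2-2\big[b\max_iz_i+(1-b)/M\big]+v^2.$$

At $z=f_{\tau(n)}$ the mean of $\max_iz_i$ is $b+(1-b)/M$, so the bracket has mean $v^2$. This proves the identity.

Now let $t=\max_iz_i\ge1/M$ and $A=\{i:z_i\ge t/2\}$. In terms of the $\ell_1$ norm $|\cdot|_1$,

$$t-|z|^2=\sum_iz_i(t-z_i)\ge\tfrac t2|z-t1_A|_1.$$

Since $z$ and $e_A$ both have sum one, $|t1_A-e_A|_1\le|z-t1_A|_1$. Hence $\Delta^-(z)\le4M(t-|z|^2)$, and taking expectations completes the proof. ∎

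From now on, $C$ denotes a constant depending only on $d$, the norm and $\kappa$. A constant $C_M$ may also depend on $M$.

## V. Averages over Nearest Neighbor Balls

Write $\rho_j=\rho(n_j)$ and $\tau_j=\tau(n_j)$. For $j\ge1$, let $r_j$ be the distance from $x$ to the second nearest of the first $n_j$ samples. Let $c$ be a positive integer, to be chosen below. When $r_j>0$, define the integer $m_j$ by

$$2^{-m_j-c-1}<r_j\le2^{-m_j-c}.\tag{9}$$

Let $B_j$ be the open or the closed ball of radius $r_j$ about $x$, whichever gives the larger value of

$$D_j=\Big|\frac1{\mu(B_j)}\int_{B_j}\eta\,d\mu-f_{\tau_j}(x)\Big|,$$

taking the closed ball in case of equality. Let $\Omega_j$ be the event that $\Gamma_j$ occurs, $r_j>0$, and $S_x(r_j)\subset Q_{m_j}(x)$.

*Lemma 2 (Reduction to Balls)*

For a suitable $c$, depending only on $d$ and the norm,

$$|R(n_j)-G_{n_j}|\le p_j+2E[D_j;\Omega_j].\tag{10}$$

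On $\Omega_j$ we have $m_j<\tau_j$. No integer belongs to more than $L=\lceil c+5+\log_2(1/\kappa)\rceil$ of the intervals $[m_j,\tau_j]$ for which $\Omega_j$ occurs.

*Remark:* Finitely many such intervals can consequently be divided into $L$ families of disjoint intervals.

*Proof:* Condition on $x$ and on the second smallest key $(r_j,u)$. The distribution of the nearest neighbor is then $\mu$, weighted by one on the open ball and by $u$ on its boundary, and normalized. The conditional mean $\bar\eta$ of $\eta(x_{n_j}')$ is thus a convex combination of the two ball averages if $r_j>0$. If $r_j=0$, then $\bar\eta=\eta(x)=f_{\tau_j}(x)$.

Since $G_{n_j}=1-E\langle\eta(x),f_{\tau_j}\rangle$, and inner products of probability vectors lie in $[0,1]$, equation (2) gives

$$|R(n_j)-G_{n_j}|\le p_j+E[D_j;\Gamma_j,r_j>0].\tag{11}$$

Now fix $x$ and the sample, with $r_j>0$, and let $\ell=m_j+c$. By (6) and $\rho_j\le r_j$, we have $\tau_j>\ell$ for every grid. Hence $D_j$ depends on the grid only through $(\omega_k)_{k>\ell}$. Given these variables, $Q_\ell(x)$ is equally likely to occupy each of the $2^{cd}$ positions in $Q_{m_j}(x)$.

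As $r_j\le2^{-\ell}$, the ball $S_x(r_j)$ can leave $Q_{m_j}(x)$ only if that position lies in a bounded number of outer layers. For large $c$ this has probability at most $\frac12$. Thus (11) implies (10).

On $\Gamma_j$ we have $\rho_j\le\rho_{j-1}/2$ and $r_j\le\rho_{j-1}$. If also $k\in[m_j,\tau_j]$, then

$$\kappa\rho_j/4\le2^{-k}<2^{c+1}\rho_{j-1}.$$

If this happens for $j_1<\cdots<j_s$, with $s\ge2$, then

$$2^{-k-c-1}<\rho_{j_s-1}\le2^{2-s}\rho_{j_1}\le2^{4-s-k}/\kappa,$$

and so $s\le L$. ∎

Let $\mathcal J$ be a set of $N$ indices, and hold the sample and the grid fixed, so that the quantities above are functions of $x$ alone. On the pairs $(j,x)$ with $j\in\mathcal J$ and $x\in\Omega_j$, let $\sigma$ be the product of counting measure and $\mu$. Its total mass is at most $N$. We call such a pair a *ball* $B$, and write $m(B)$, $\tau(B)$ and $D(B)$ accordingly. If $B$ has center $x$ and radius $r$, the *depth* of $y$ in $B$ is $h_B(y)=r-\|y-x\|$.

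Suppose that certain levels $k$ are *marked* at each point $y$. Let the Borel set $\Lambda$ of marked pairs $(y,k)$ have finite measure $J$, so that $J$ is the mean number of marks under $\mu$. Call $y\in B$ *flagged in* $B$ if it has a mark $k\ge m(B)$ with $h_B(y)\le2^{1-k}$. Finally, put

$$\psi_\nu(J)=J\log(1+\nu/J).$$

This function is increasing and concave in $J$, vanishes at zero, and is at least $\frac12\min\{\nu,J\}$.

*Lemma 3 (Boundaries of Balls)*

For every Borel family $\mathcal B$ of balls with $\sigma(\mathcal B)\le\nu$,

$$\int_{\mathcal B}\frac{\mu\{y:y\text{ is flagged in }B\}}{\mu(B)}\,d\sigma(B)\le C\psi_\nu(J).\tag{12}$$

*Remark:* We use the maximal inequality that follows from the Besicovitch covering theorem, which holds for every norm on $\mathbb R^d$ [18]. For a Borel set $A$, let $A^*(x)$ be the supremum of $\mu(A\cap B)/\mu(B)$ over the open and closed balls centered at $x$. Then $\mu\{A^*>t\}\le C\mu(A)/t$ for all $t>0$, with $C$ independent of $\mu$.

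*Proof:* For $y$ flagged in $B$, let $k=k(B,y)$ be its least mark with $k\ge m(B)$. Then $h_B(y)\le2^{1-k}$. Call the pair $(B,y)$ *coarse* if $2^{1-k}>r/4$, where $r$ is the radius of $B$, and *fine* otherwise.

For a coarse pair, (9) gives $k-c-4<m(B)\le k$. Fix $y$ and $m$. The centers of the balls with $m(B)=m$ that contain $y$ lie in $S_y(2^{-m-c})$. Divide this set into at most $C$ pieces of diameter at most $2^{-m-c-1}$. Each such ball contains the piece in which its center lies, and each center occurs at most $L$ times. Hence

$$\int\frac{1\{y\in B,\ m(B)=m\}}{\mu(B)}\,d\sigma\le CL.$$

Integrating over $\Lambda$, we find that the coarse pairs contribute at most $\min\{\nu,CJ\}$ to (12).

For the fine pairs, divide the unit sphere into at most $C$ Borel sets of diameter at most $\frac14$. It suffices to treat the pairs for which $(x-y)/\|x-y\|$ lies in one of these sets, $x$ being the center of $B$. Let $A_B$ be the set of these $y$, and put

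$$a_B=\frac{\mu(A_B)}{\mu(B)},\qquad W(y,k)=\int_{\mathcal B}\frac{1\{y\in A_B,\ k(B,y)=k\}}{\mu(B)}\,d\sigma.$$

We must bound $I=\int_{\mathcal B}a_B\,d\sigma=\int_\Lambda W$. Note that $I\le\nu$.

Suppose that $B$ and $B'$, with centers $x,x'$ and radii $r,r'$, both contribute to $W(y,k)$. Write $x=y+se$ and $x'=y+s'e'$, where $e,e'$ are unit vectors, and suppose $s'\le s$. Since $\|e-e'\|\le\frac14$,

$$s-s'\le\|x-x'\|\le s-\tfrac34s'.$$

Moreover, $0\le r-s\le2^{1-k}\le r'/4$ and $\frac34r'\le s'\le r'$. It follows that

$$r'/2\le h_B(x')\le2r'.\tag{13}$$

Thus $x'\in B$. Also, once $B$ and $x'$ are given, (13) allows at most three values of $m(B')$, and hence at most $3L$ balls $B'$.

Expand $W^2$ as a double integral, and use symmetry to restrict to $s'\le s$. Integration over $(y,k)$ contributes at most $\mu(A_B\cap B')\le\mu(B')A_B^*(x')$. Therefore

$$\int_\Lambda W^2\le6L\int_{\mathcal B}\frac1{\mu(B)}\int_BA_B^*\,d\mu\,d\sigma(B).$$

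By the maximal inequality, the inner average is at most

$$\int_0^1\min\{1,Ca_B/t\}\,dt\le Ca_B\big(1+\log(1/a_B)\big).$$

The inequalities of Cauchy–Schwarz and Jensen now give

$$I^2\le J\int_\Lambda W^2\le CJI\big(1+\log(\nu/I)\big).$$

If $I\ge J$, this yields $I\le CJ(1+\log(\nu/J))\le C\psi_\nu(J)$. Otherwise $I\le\min\{\nu,J\}\le2\psi_\nu(J)$. ∎

## VI. Nearest Neighbor Probability of Error

We can now state the main result.

*Theorem*

Let $(x,\theta)$ have any distribution on $\mathbb R^d\times\{1,\cdots,M\}$, and let the samples be drawn independently from it. Let $1\le n_0<n_1<\cdots$ be any sample sizes, let $p_j$ and $R_n^*$ be given by (3) and (7), and let $0<\epsilon\le1$.

a) For all but at most $C\epsilon^{-3/2}$ indices $j\ge1$,

$$R(n_j)\le R_{n_j}^*\Big(2-\frac M{M-1}R_{n_j}^*\Big)+p_j+\epsilon.\tag{14}$$

b) For all but at most $C_M\epsilon^{-1}\log^3(2/\epsilon)$ indices $j\ge1$,

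$$R(n_j)\ge R_{n_j}^*-p_j-\epsilon.\tag{15}$$

Here $C$ depends only on $d$, the norm and $\kappa$, and $C_M$ depends also on $M$. Already for $d=1$ and $M=2$, the numbers of exceptions can be of order $\epsilon^{-3/2}$ and $\epsilon^{-1}$, respectively.

*Remarks:* By Section II, every infinite set of sample sizes contains a sequence with all $p_j\le\epsilon$. Since $R_n^*\to R^*$, the theorem gives

$$R^*\le\liminf R(n)\le\limsup R(n)\le\varphi(R^*)$$

for every distribution. The positions of the exceptional indices depend on the distribution, although the bound on their number does not.

The grid can be eliminated from (14) by using $\varphi(t)\le2t$. Any Borel classifier may be evaluated at a fixed point of each cell. Hence $R_n^*$ is at most the probability that this classifier assigns a category other than $\theta$ to some point within $\kappa\rho(n)$ of $x$.

*Proof:* The examples are given in Section VII. To prove a) and b), take a set $\mathcal J$ of $N\ge1$ indices, and hold the sample and the grid fixed. We may discard the balls with $m(B)<m_*$, where $m_*$ is an arbitrary integer. None of our bounds depends on $m_*$, so monotone convergence restores them.

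The numbers $b_j=b(n_j)$ are nondecreasing. For $m\le\infty$, put

$$\beta_m=\max\{b_j:j\in\mathcal J,\ \tau_j\le m\},$$

an empty maximum being zero. Then $\beta_m$ is nondecreasing, takes values in $[0,1]$, and is constant on cubes of level $m$. On $\Omega_j$ we have $\beta_{m_j}\le b_j\le\beta_{\tau_j}$.

For a), let $\Delta_m=\Delta^+(f_m,\beta_m)$. For b), let $\Delta_m=\Delta^-(f_m)$ and allow constants to depend on $M$. Write $\Delta(B)$ for the value of $\Delta_{m(B)}$, which is constant on $B$.

*1) Jumps near the extremal vectors.* For $\delta,\lambda>0$, define stopping times by $T_0=m_*$ and

$$T_i'=\inf\{m\ge T_i:\Delta_m\le\delta\},\qquad T_{i+1}=\inf\{m>T_i':|f_m-f_{T_i'}|>\lambda\}.$$

Mark the finite levels among $T_1,T_2,\cdots$, and let $J(\delta,\lambda)$ be their mean number. For $m_*\le m<k\le\infty$, almost everywhere,

$$\Delta_m\le\delta\ \text{ and }\ |f_k-f_m|>2\lambda\quad\Longrightarrow\quad(m,k]\text{ contains a mark}.\tag{16}$$

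Indeed, if $T_i\le m<T_{i+1}$, then $T_i'\le m$. In the absence of a mark, both $f_m$ and $f_k$ would be within $\lambda$ of $f_{T_i'}$.

We claim that

$$J(\delta,\lambda)\le C\Big(\frac\delta{\lambda^2}+\frac1\lambda\Big).\tag{17}$$

The function $H(w)=(\delta^2+|w|^2)^{1/2}$ is convex and 1-Lipschitz. Its Hessian is at least $1/(12\delta)$ times the identity on $|w|\le2\delta$. Apply Taylor's formula up to distance $\delta$ from $w$, and convexity beyond. With $\alpha=\min\{\lambda^2/\delta,\lambda\}/24$, this gives for $|w|\le\delta$

$$H(w')\ge H(w)+\langle\nabla H(w),w'-w\rangle+\alpha1\{|w'-w|>\lambda\}.\tag{18}$$

In cases a) and b), respectively, define

$$F(z,b)=\max_i\big[2z_i+H(z-v_i(b))\big],\qquad F(z,b)=\sum_AH(z-e_A).$$

Each function is convex in $z$ and 1-Lipschitz in $b$. Over probability vectors $z$ and $b\in[0,1]$, the first varies by at most $4$ and the second by at most $2^{M+1}$.

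In case a), interchanging coordinates $i$ and $k$ exchanges $v_i$ and $v_k$, and moves $z$ by $\sqrt2|z_i-z_k|$. Since $\sqrt2<2$, the maximum is attained at a largest coordinate of $z$. This is also where $\Delta^+(z,b)$ is attained. Thus in both cases (18) provides a bounded Borel vector $g(z,b)$ such that

$$F(z',b)\ge F(z,b)+\langle g(z,b),z'-z\rangle+\alpha1\{|z'-z|>\lambda\}$$

whenever the relevant distance $\Delta^\pm$ at $z$ is at most $\delta$. Optional stopping and convexity give

$$\begin{aligned}\int F(f_{T_{i+1}'},\beta_{T_i'})\,d\mu&\ge\int F(f_{T_{i+1}},\beta_{T_i'})\,d\mu\\&\ge\int F(f_{T_i'},\beta_{T_i'})\,d\mu+\alpha\,\mu\{T_{i+1}<\infty\}.\end{aligned}$$

Replacing $\beta_{T_i'}$ by $\beta_{T_{i+1}'}$ in the first integral costs at most the mean increment of $\beta$. These increments add up to at most one. Summing over $i$ gives $\alpha J(\delta,\lambda)\le C$, which proves (17).

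*2) Balls near the extremal vectors.* Suppose that $\sigma(\mathcal B)\le\nu$ and that $\Delta(B)\le\delta$ on $\mathcal B$. We show that

$$\int_{\mathcal B}D\,d\sigma\le C\big(\sqrt{\nu\delta}+\Psi(\nu)\big),\qquad\Psi(\nu)=\int_0^\nu\frac{\log(1+t)}t\,dt.\tag{19}$$

Let $B$ have center $x$ and levels $m,\tau$. For $y\in B$, let $\zeta(y)$ be the first level $k\ge m$ with $Q_k(y)\subset B$, or infinity if there is none. The cubes so selected are disjoint, and $f_\zeta=\eta$ on the rest of $B$. Hence $\int_B\eta\,d\mu=\int_Bf_\zeta\,d\mu$. As $f_m$ is constant on $B$,

$$D(B)\le|f_\tau(x)-f_m(x)|+\frac1{\mu(B)}\int_B|f_\zeta-f_m|\,d\mu.\tag{20}$$

By (16) and Lemma 2, the first term exceeds $2\lambda$ on a family of mass at most $\min\{\nu,LJ(\delta,\lambda)\}$.

If the integrand in the second term exceeds $2\lambda$ at $y$, then $y$ has a mark $k\in(m,\zeta(y)]$. The cube $Q_{k-1}(y)$ is then not contained in $B$, so $h_B(y)\le2^{1-k}$ and $y$ is flagged. Lemma 3, integration over $\lambda$, and (17) now give

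$$\int_{\mathcal B}D\,d\sigma\le C\int_0^1\big[\psi_\nu(\delta/\lambda^2)+\psi_\nu(1/\lambda)\big]\,d\lambda.$$

The first term integrates to at most $\pi\sqrt{\nu\delta}$, and the second to $\Psi(\nu)$. This proves (19). Note that $\Psi(\nu)\le C\min\{\nu^{1/4},\log^2(2+\nu)\}$.

*3) The upper bound.* Put $\tilde s=\sum_{\mathcal J}\int\Delta^+(f_{\tau_j},b_j)^2\,d\mu$. At the center of a ball of index $j$,

$$\Delta(B)\le\Delta^+(f_{\tau_j},b_j)+|f_{\tau_j}-f_{m_j}|+(\beta_{\tau_j}-\beta_{m_j}).$$

The first term exceeds $\delta/3$ on a family of mass at most $9\tilde s/\delta^2$. For the second, the corresponding mass is at most $LJ(2,\delta/6)$, by (16). For the third it is at most $3L/\delta$, because these increments add up to at most $L$ at each center. Since $\Delta(B)\le2$, we conclude that

$$\sigma\{\Delta(B)>\delta\}\le C(1+\tilde s)/\delta^2\qquad(\delta>0).$$

Let $\delta_i=2^i\sqrt{(1+\tilde s)/N}$. Divide the balls into the family $\Delta(B)\le\delta_0$ and the families $\delta_{i-1}<\Delta(B)\le\delta_i$, $i\ge1$. The $i$th family has mass at most $C4^{-i}N$. Applying (19) to each and summing the geometric series, we obtain

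$$\int D\,d\sigma\le C\big(N(1+\tilde s)\big)^{1/4}.\tag{21}$$

Now average over the sample and the grid. By Lemma 1, the mean of $\tilde s$ is $s=\sum_{\mathcal J}[\varphi(R_{n_j}^*)-G_{n_j}]$. If (14) fails throughout $\mathcal J$, then (10), (21), and the inequalities of Jensen and Young give

$$\begin{aligned}N\epsilon+s&<\sum_{\mathcal J}\big[R(n_j)-G_{n_j}-p_j\big]\\&\le C\big(N(1+s)\big)^{1/4}\le CN^{1/3}+1+s.\end{aligned}$$

The slack $s$ cancels, leaving $N\le C\epsilon^{-3/2}$.

*4) The lower bound.* Now put $\tilde s=\sum_{\mathcal J}\int\Delta^-(f_{\tau_j})\,d\mu$. The balls with $\Delta_{\tau_j}>\delta/2$ at the center have mass at most $2\tilde s/\delta$.

At a fixed center, consider the intervals $[m_j,\tau_j]$ with $\Delta_{m_j}>\delta$ and $\Delta_{\tau_j}\le\delta/2$. Suppose two of them, $[m,\tau]$ and $[m',\tau']$, satisfy $\tau<m'$. Then (16), with parameters $\delta/2$ and $\delta/4$, places a mark in $(\tau,m']$. By the remark after Lemma 2, these balls therefore have mass at most $L(1+J(\delta/2,\delta/4))$. Using $\Delta(B)\le2$ again, we obtain

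$$\sigma\{\Delta(B)>\delta\}\le C_M(1+\tilde s)/\delta.$$

Divide the balls as before, now with $\delta_i=2^i/N$. There are at most $C\log2N$ nonempty families. Their masses $\nu_i$ satisfy $\nu_i\le N$ and $\nu_i\delta_i\le C_M(1+\tilde s)$. By (19),

$$\int D\,d\sigma\le C_M\big(\sqrt{1+\tilde s}\,\log2N+\log^32N\big).$$

By Lemma 1, the mean of $\tilde s$ is at most $4Ms$, where now $s=\sum_{\mathcal J}[G_{n_j}-R_{n_j}^*]$. If (15) fails throughout $\mathcal J$, then (10) gives

$$N\epsilon+s\le C_M\big(\sqrt{1+s}\,\log2N+\log^32N\big)\le C_M\log^32N+1+s.$$

Hence $N\le C_M\epsilon^{-1}\log^3(2/\epsilon)$. ∎

A mild condition on $\mu$ alone removes both the sequence $n_j$ and the term $p_j$. By an *octave* we mean a range $2^i\le n<2^{i+1}$.

*Corollary*

Let $0<\epsilon\le1$ and $K\ge1$. Suppose that, for all $x$ outside a set of $\mu$-measure at most $\epsilon$, we have $\mu(S_x(2r))\le K\mu(S_x(r))$ for every $r>0$. Then, whatever the posterior probabilities,

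$$R(n)\le\varphi(R_n^*)+3\epsilon\tag{22}$$

for all $n$ outside at most $C\epsilon^{-3/2}\log(2K/\epsilon)$ octaves.

*Remark:* By the Lebesgue differentiation theorem, every $\mu$ with a density satisfies the hypothesis for some $K=K(\mu,\epsilon)$.

*Proof:* Given $x$, the mass $Y=\mu(S_x(\rho_{j-1}))$ satisfies $P\{Y\le t\}\le n_{j-1}t$. Therefore

$$p_j\le\epsilon+E\exp\{-(n_j-n_{j-1})Y/K\}\le\epsilon+\frac{Kn_{j-1}}{n_j-n_{j-1}}.$$

Choose one violation of (22) from each octave that contains any, and keep every $\ell$th choice, where $\ell=1+\lceil\log_2(1+K/\epsilon)\rceil$. The resulting sequence has $p_j\le2\epsilon$, so all its terms but the first violate (14). Part a) of the theorem completes the proof. ∎

## VII. Examples

Both examples have $d=1$ and $M=2$. Their size parameters are chosen one after another, each large in terms of its predecessors. The symbol $o(1)$ denotes an error that can be made arbitrarily small in this way. We take $n_0=1$.

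*A. Exceptions to the Upper Bound*

Let $x=\sum_ks_k3^{d_k}$, where the finitely many digits $d_k$ are independent and uniform on $\{1,\cdots,K_k\}$. Choose the scales $s_k>0$ so that $\sum_{l>k}s_l3^{K_l}\le s_k/10$. The points sharing their first $k$ digits form a *cluster*. Its diameter is at most $s_k/10$, and its distance from all other points is at least $5s_k$.

The nearest neighbor lies in the smallest cluster that contains both $x$ and a sample. Within that cluster it is the largest sample not exceeding $x$ or, failing that, the smallest sample.

Let $q$ be a multiple of $10$, and put $a=q^{-2}$ and $N=q^3/200$. The digits are $V_j,W_j,U_j,Z_j$, in this order, for the stages $j=1,\cdots,N$, followed by $V_{N+1}$. The digit $Z_j$ has two values. Let $\xi_j=-1$ for the left one and $\xi_j=1$ for the right one.

Divide the stages into $q/2$ runs of length $q^2/100$. In run $l=0,\cdots,q/2-1$, put $b=\frac12+l/q$. Starting from $g_0=0$, define a martingale as follows. At the first stage of a run, use $W_j$ to set $g_j^-=\pm b$ with probabilities $(1\pm g_{j-1}/b)/2$. At the other stages let $g_j^-=g_{j-1}$. Then put

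$$\chi_j=1\big\{\big||g_j^-|-b\big|<1/q\big\},\qquad g_j=g_j^--a\chi_j\xi_j\operatorname{sgn}g_j^-.$$

Since $1/q$ is a multiple of $a$, we have $|g_j|\le b+1/q$, so the probabilities above are legitimate. They are rational and finite in number, so a fixed range for $W_j$ realizes them. Finally, let $P\{\theta=1\mid x\}=(1+g_N)/2$.

Within a run, $|g_j^-|-b$ is a stopped symmetric walk with steps of size $a$. Its variance and Chebyshev's inequality give

$$E|g_j^-|=b,\qquad E(g_j^-)^2+a^2\le b^2+\frac a{100},\qquad E\chi_j\ge0.99.\tag{23}$$

Also $|g_j^-|\ge0.4$.

Take the ranges of $V_1,U_1,V_2,U_2,\cdots,V_{N+1}$ successively large. Let $n_j$ be the integer part of $\ln2$ times the number of clusters determined by the digits through $Z_j$. As the range of $U_j$ grows, any fixed number of these clusters are occupied, in the limit, independently with probability $\frac12$.

With probability $1-o(1)$, none of the first $n_{j-1}$ samples agrees with $x$ through $V_j$, while one of the first $n_j$ agrees with $x$ through $W_j$. Hence $p_j=o(1)$. On the same event, all atoms in the cell of $x$ agree through $W_j$. The decision $\operatorname{sgn}g_j^-$ can then be read from the cell, and so

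$$R_{n_j}^*\le\tfrac12(1-b)+o(1),\qquad\varphi(R_{n_j}^*)\le\tfrac12(1-b^2)+o(1).\tag{24}$$

Let $\xi_j'$ be the sign belonging to the nearest neighbor $x'$, and condition on the digits of $x$ through $W_j$. The event that the cluster of $x$ through $U_j$ is occupied contributes zero to the mean of $\xi_j'$, by symmetry.

The complementary event has probability $\frac14+o(1)$. On it, with probability $1-o(1)$, the point $x'$ lies in the first occupied cluster to the left. It lies in the right half of that cluster whenever that half is occupied, which has probability $\frac23+o(1)$. Thus $\xi_j'$ has conditional mean $\frac1{12}+o(1)$. By (23),

$$\begin{aligned}E[g_j(x)g_j(x')]&\le E(g_j^-)^2+a^2-\frac a{12}E[\chi_j|g_j^-|]+o(1)\\&\le b^2-0.023a+o(1).\end{aligned}$$

With probability $1-o(1)$, the digits through $V_{j+1}$ distinguish all $n_j+1$ points, and so determine which sample is nearest. The later digits are independent of them. The martingale property therefore gives

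$$R(n_j)=\tfrac12\big(1-E[g_j(x)g_j(x')]\big)+o(1)\ge\tfrac12(1-b^2)+0.011a-o(1).\tag{25}$$

Comparing (24) and (25), we see that (14) fails at all $q^3/200$ indices whenever $\epsilon\le1/(100q^2)$. The largest admissible $q$ gives a number of exceptions of order $\epsilon^{-3/2}$.

*B. Exceptions to the Lower Bound*

For $i=1,\cdots,N$, give mass $1/N$ to the interval $[2i,2i+1]$. Divide it into $K_i$ equal parts of equal mass. In each part place four atoms at offsets $-s,-t,t,s$ from the midpoint, where $s=1/(10K_i)$ and $t=s/K_i$. Their relative weights are $99,1,1,99$, and the category is the sign of the offset. Take $K_1,\cdots,K_N$ successively large, and let $n_j=20NK_j$.

Then $p_j=o(1)$. Indeed, in the intervals with $i<j$, a new copy of $x$ arrives with probability $1-o(1)$. In those with $i\ge j$, the distribution is nearly uniform and $n_j$ is much larger than $n_{j-1}$.

At sample size $n_j$, the intervals with $i<j$ contribute $o(1)$ to the NN error. In those with $i>j$, the categories alternate far more finely than the spacing of the samples. Both conditional errors there are $\frac12+o(1)$.

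In interval $j$, an inner atom is sampled $0.1$ times on average, and an outer atom $9.9$ times. The NN decision is correct if the outer atom on the side of $x$ is sampled and, when $x$ is inner, the opposite inner atom is not. Its conditional error is therefore at most

$$e^{-9.9}+0.01(1-e^{-0.1})+o(1)<0.0011.$$

Suppose now that $x$ is inner, neither inner atom of its part is sampled, and the outer atom on its side is sampled. By (6) and the randomness of the grid, the cell contains just the two inner atoms with probability $1-o(1)$. The conditional Bayes error for the cells is therefore at least

$$\tfrac12(0.01)e^{-0.2}(1-e^{-9.9})-o(1)>0.004.$$

Thus (15) fails at all $N$ indices whenever $\epsilon\le1/(400N)$.

## VIII. The k-NN Rule

The argument also applies, with a weaker count, to a majority vote of $k$ neighbors. Let $M=2$, let $k$ be odd, and let $n_1>k$. Write $P_k(t)$ for the probability that a binomial $(k,t)$ variable exceeds $k/2$, and put

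$$\gamma_k(t)=t(1-P_k(t))+(1-t)P_k(t).$$

Let $\tilde\gamma_k$ be the least concave majorant of $\gamma_k$ on $[0,\frac12]$. The large sample upper bound in [1] is $\tilde\gamma_k(R^*)$.

Redefine $\Gamma_j$, and with it $p_j$, to require $k$ new samples within $\rho_{j-1}/2$ of $x$. Let $r_j$ be the distance to the $(k+1)$th neighbor. We still have $\rho_j\le r_j$, and $r_j\le\rho_{j-1}$ on $\Gamma_j$. Given $x$ and the $(k+1)$th key, the $k$ votes, taken in random order, are independent with distribution $\bar\eta$.

Since $P_k$ is $k$-Lipschitz, the proof of Lemma 2 shows that the $k$-NN error $R_k(n_j)$ satisfies

$$\big|R_k(n_j)-E\gamma_k\big(\min_i(f_{\tau_j})_i\big)\big|\le p_j+2kE[D_j;\Omega_j].$$

By (19) with $\delta=2$ and $\nu=N$, the last terms add up to at most $Ck\sqrt N$ over any $N$ indices. Now $t\le\gamma_k(t)\le\tilde\gamma_k(t)$ on $[0,\frac12]$. Jensen's inequality therefore gives

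$$R_{n_j}^*-p_j-\epsilon\le R_k(n_j)\le\tilde\gamma_k(R_{n_j}^*)+p_j+\epsilon\tag{26}$$

with at most $Ck^2\epsilon^{-2}$ exceptions. We do not claim that this count is best possible.

## IX. Conclusions

In a finite-dimensional normed space, the bounds of Cover and Hart have a finite sample form that needs no smoothness. The Bayes risk must be taken at the resolution of the sample, and allowance must be made for the probability that the NN distance fails to halve. With these two corrections, the upper bound is exceeded by $\epsilon$ at most $C\epsilon^{-3/2}$ times, and this order is attained. For the lower bound with fixed $M$, the worst-case count lies between the orders $\epsilon^{-1}$ and $\epsilon^{-1}\log^3(2/\epsilon)$, and its exact order remains open.

## References

[1] T. M. Cover and P. E. Hart, "Nearest neighbor pattern classification," *IEEE Trans. Inform. Theory*, vol. 13, pp. 21–27, 1967.

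[2] C. J. Stone, "Consistent nonparametric regression," *Ann. Statist.*, vol. 5, pp. 595–620, 1977.

[3] L. Devroye, "On the inequality of Cover and Hart in nearest neighbor discrimination," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 3, pp. 75–78, 1981.

[4] F. Cérou and A. Guyader, "Nearest neighbor classification in infinite dimension," *ESAIM Probab. Statist.*, vol. 10, pp. 340–355, 2006.

[5] V. G. Pestov, "Universal consistency of the $k$-NN rule in metric spaces and Nagata dimension. III," arXiv:2512.17058, version of June 2026.

[6] L. Györfi, V. G. Pestov, H. Walk, and R. Weiss, "On $k$-nearest-neighbor regression in metric spaces," arXiv:2610.41896, 2026.

[7] T. M. Cover, "Rates of convergence for nearest neighbor procedures," *Proc. Hawaii Int. Conf. System Sciences*, pp. 413–415, 1968.

[8] D. Psaltis, R. R. Snapp, and S. S. Venkatesh, "On the finite sample performance of the nearest neighbor classifier," *IEEE Trans. Inform. Theory*, vol. 40, pp. 820–837, 1994.

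[9] S. R. Kulkarni and S. E. Posner, "Rates of convergence of nearest neighbor estimation under arbitrary sampling," *IEEE Trans. Inform. Theory*, vol. 41, pp. 1028–1039, 1995.

[10] J. A. Drakopoulos, "Bounds on the classification error of the nearest neighbor rule," *Proc. Int. Conf. Machine Learning*, 1995.

[11] K. Chaudhuri and S. Dasgupta, "Rates of convergence for nearest neighbor classification," *Advances in Neural Information Processing Systems*, vol. 27, 2014.

[12] L. Devroye, "Any discrimination rule can have an arbitrarily bad probability of error for finite sample size," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 4, pp. 154–157, 1982.

[13] R. L. Jones, R. Kaufman, J. M. Rosenblatt, and M. Wierdl, "Oscillation in ergodic theory," *Ergodic Theory Dynam. Systems*, vol. 18, pp. 889–935, 1998.

[14] D. Lépingle, "La variation d'ordre $p$ des semi-martingales," *Z. Wahrsch. Verw. Gebiete*, vol. 36, pp. 295–316, 1976.

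[15] F. Nazarov, S. Treil, and A. Volberg, "The $Tb$-theorem on non-homogeneous spaces," *Acta Math.*, vol. 190, pp. 151–239, 2003.

[16] T. P. Hytönen, "The sharp weighted bound for general Calderón–Zygmund operators," *Ann. of Math.*, vol. 175, pp. 1473–1506, 2012.

[17] M. Hochman, "A ratio ergodic theorem for multiparameter non-singular actions," *J. Eur. Math. Soc.*, vol. 12, pp. 365–383, 2010.

[18] Z. Füredi and P. A. Loeb, "On the best constant for the Besicovitch covering theorem," *Proc. Amer. Math. Soc.*, vol. 121, pp. 1063–1073, 1994.
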